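# Stable Points of Gradient Algorithms in Non-Convex Smooth Games Are Multi-Round Minimax Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-convex zero-sum games, gradient descent ascent (GDA) can be stable at points that are neither local minimax nor local maximin. Such points are usually regarded as spurious. We show that they are equilibria of a game in which the players take turns, each turn fixing part of a strategy. Precisely, GDA is exponentially stable at a point for some player-wise preconditioner if and only if that point is a strict local multi-round minimax point. At most $3\kappa+5$ rounds are needed in any dimension, where $\kappa$ is the local condition number of GDA, and this bound is tight up to a constant factor. When the players have different dimensions, momentum, extra-gradient and optimistic methods can stabilize exactly the same points. These points then exist in every generic game with a natural boundary condition, and no smaller local solution concept has this guarantee. For equal dimensions we determine the additional points that optimism can stabilize.

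## 1 Introduction

For a convex-concave payoff $f(x,y)$, the solutions of the zero-sum game are its saddle points, and these are also the points that gradient algorithms find. Generative adversarial networks (Goodfellow et al., 2014) and adversarial training (Madry et al., 2018) lead to payoffs that are neither convex in the minimizing variable $x$ nor concave in the maximizing variable $y$. The correspondence then breaks down. The standard local solutions need not exist, and gradient descent ascent (GDA) may converge to points that satisfy none of the definitions. This raises a basic question:

> *Is there a game-theoretic notion of local optimality that describes exactly the points where gradient algorithms can be stable, and that is guaranteed to exist?*

Daskalakis and Panageas (2018) and Mazumdar et al. (2020) showed that stable points of GDA need not be local saddle points. Jin et al. (2020) introduced local minimax points and identified them, up to degenerate cases, with the stable points of GDA as the ratio of the two step sizes tends to infinity. Fiez and Ratliff (2021) extended this to sufficiently large finite ratios. Later work designs methods whose limits are local minimax points or satisfy their necessary conditions (Chae et al., 2024; Hu and Simchi-Levi, 2026; Chen et al., 2026). However, Jin et al. (2020) also showed that local minimax points may not exist, and that GDA with a fixed ratio has stable points that are neither local minimax nor local maximin. To our knowledge, these points have had no general interpretation.

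Our starting point is the study of Zhang, Poupart and Yu (2022). They describe local minimax points through local envelope functions, argue that concepts beyond them may be needed, and propose local robust points (LRPs). For non-degenerate quadratic games with one variable per player, they prove that LRPs are exactly the points where optimistic gradient descent (OGD) is stable for some hyper-parameters. They show that this fails with two variables per player, and end with two suggestions: coordinate-dependent step sizes may be needed for stability at LRPs, and LRPs may cover the stable points of gradient algorithms. We find an equivalence that holds in all dimensions, and answer the following questions.

- **What are the stable points of GDA?** Iterating the local envelope defines local multi-round minimax points, of which local minimax and maximin points are the two-round case. Every exponentially stable point of GDA, for any step sizes or preconditioners, is a strict local multi-round minimax point. Conversely, every such point is stable for some preconditioner (Theorem 5.2).
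- **How many rounds are needed?** We determine this number for every Hessian, up to a factor of two and an additive constant (Theorem 3.1). At a stable point of GDA with condition number $\kappa$ it is at most $3\kappa+5$, whatever the dimension, and it can exceed $\kappa/3$ (Theorem 5.4).
- **Can other gradient algorithms be stable elsewhere?** Not if the players have different dimensions. For equal dimensions, OGD adds one explicit class of points, and no gradient algorithm adds more (Theorem 5.6). As a consequence, preconditioned OGD can stabilize every non-degenerate LRP of a quadratic game, but LRPs do not cover the stable points of GDA (Corollary 5.7).
- **Do these points exist?** They do in every generic confined game, after adding one dummy coordinate if the dimensions are equal (Theorem 4.2). Any local concept with this guarantee must accept all of them in coupled quadratic games (Theorem 4.3).

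The main new step is a construction of an order of play from the inertia of the Hessian (Lemma B.1). Several other ingredients are classical. Nested inertia conditions are standard for quadratic games with a prescribed order of moves (Hassibi et al., 1999), and Chinchilla et al. (2022) use inertia to test for local minimax points. Passing from an order of play to step sizes uses the theorem of Fisher and Fuller (1958) and Ballantine (1970). The bound in terms of $\kappa$ uses a matrix form of Krein's weak-type inequality for Volterra operators (Gohberg and Krein, 1970). The existence of a critical point with prescribed Morse index is classical Morse theory (Conley and Zehnder, 1984; Lazer and Solimini, 1988).

Proofs are collected in the appendices. The table lists the main statements.

| Topic | Statement | Reference |
|---|---|---|
| Definitions | local multi-round minimax point; depth | Definitions 2.2, 2.5 |
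| Quadratics | two-sided bound on the number of rounds | Theorem 3.1 |
| | second-order characterization | Corollary 3.2 |
| Existence | existence and minimality | Theorems 4.2, 4.3 |
| Stability | stable for some preconditioner = strict multi-round minimax | Theorem 5.2 |
| | $\Theta(\kappa)$ rounds in the worst case | Theorem 5.4 |
| | OGD and local robust points | Theorem 5.6, Corollary 5.7 |

**Notation.** The strategy spaces are $X=\mathbb R^n$ and $Y=\mathbb R^m$ with $n,m\ge1$. We write $V=X\oplus Y$ and $z=(x,y)$, and assume $f\in C^2(V)$. At a stationary point $z^*$ we put
$$H=\nabla^2f(z^*)=\begin{bmatrix}A&C\\C^\top&B\end{bmatrix},\qquad J=\begin{bmatrix}I_n&0\\0&-I_m\end{bmatrix}.$$
Symmetric matrices are identified with quadratic forms, and $\nu_+,\nu_-$ count their positive and negative eigenvalues. We write $\mathrm{Sp}$ for the spectrum, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_*$ for the nuclear norm.

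## 2 Local multi-round minimax points

### 2.1 Definitions

In a Stackelberg game, the leader reveals its whole strategy before the follower moves. We let the players reveal their strategies in installments.

**Definition 2.1 (order of play).** An order of play with $k$ rounds is a decomposition $V=E_1\oplus\dots\oplus E_k$ into non-zero subspaces that lie alternately in $X$ and $Y$. Either player may start. In round $j$, the owner of $E_j$ sees $u_1,\dots,u_{j-1}$ and chooses $u_j\in E_j$.

Below, "optimize" and $\operatorname{opt}$ refer to minimization in the rounds of $x$ and maximization in the rounds of $y$.

**Definition 2.2 (local multi-round minimax).** Fix an order of play. Recursively in $k$, we say that the origin *solves* a continuous function $g(u_1,\dots,u_k)$ if

- $u_k=0$ is a local optimizer of $g(0,\dots,0,\cdot)$;
- when $k>1$, for all sufficiently small $\epsilon>0$ the origin solves the local envelope function
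$$g_\epsilon(u_1,\dots,u_{k-1})=\operatorname*{opt}_{\|u_k\|\le\epsilon}g(u_1,\dots,u_k).$$

We call $z^*$ a *local $k$-round minimax point* for this order if the origin solves $f(z^*+u_1+\dots+u_k)$.

This is backward induction with local deviations. The order $(X,Y)$ gives exactly the local minimax points (Zhang et al., 2022, Proposition 3.6), and $(Y,X)$ gives the local maximin points.

### 2.2 Optimality conditions

**Definition 2.3 (admissible subspace).** A subspace $W=X'\oplus Y'$ with $X'\subseteq X$ and $Y'\subseteq Y$ is *admissible* if $\nu_+(H|_W)=\dim X'$ and $\nu_-(H|_W)=\dim Y'$. We call $H$ admissible if $V$ is, that is, if $H$ has $n$ positive and $m$ negative eigenvalues.

**Proposition 2.4 (first- and second-order conditions).** *Fix an order of play and let $W_j=E_j\oplus\dots\oplus E_k$.*

*(a) Every local $k$-round minimax point is stationary.*

*(b) Suppose $z^*$ is stationary and every $H|_{W_j}$ is non-degenerate. Then $z^*$ is a local $k$-round minimax point iff every $W_j$ is admissible.*

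**Definition 2.5 (strict points and depth).** A stationary point is a *strict local multi-round minimax point* if, for some order of play, every $W_j$ is admissible. The least number of rounds in such an order is $\operatorname{depth}(H)$. If there is no such order, $\operatorname{depth}(H)=\infty$.

Depth two means strict local minimax ($B\prec0$ and $A-CB^{-1}C^\top\succ0$) or strict local maximin.

**Example 2.6 (a stable point of GDA that needs three rounds).** Let
$$f=-\tfrac12x_1^2+3x_1x_2+\tfrac52x_2^2+5x_2y+y^2.$$
The characteristic polynomial of $-JH$ is $\lambda^3+2\lambda^2+3\lambda+3$. Its roots have negative real parts by the Routh–Hurwitz criterion, so GDA with a small common step size is stable at the origin. The origin is not local minimax, since $f(0,0,y)=y^2$. It is not local maximin, since $f(x_1,0,0)=-x_1^2/2$. However,
$$f=\tfrac1{10}x_1^2-\tfrac32(y+x_1)^2+\tfrac52\left(x_2+\tfrac35x_1+y\right)^2,$$
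so the origin is the solution of $\min_{x_1}\max_y\min_{x_2}f$.

## 3 Quadratic games: The number of rounds

Depth depends only on the quadratic game $\frac12z^\top Hz$. We bound it using five integers:
$$p=\nu_+(A),\qquad q=\nu_-(B),\qquad \alpha=n-p,\qquad \beta=m-q,\qquad r=\operatorname{rank}C.$$
Here $p$ and $q$ count the directions in which a player's own curvature has the sign required at a saddle point, and $\alpha$ and $\beta$ count the others.

**Theorem 3.1 (number of rounds).** *Let $s=\min\{\max\{p,q\},\,r\}$.*

*(a) If $\operatorname{depth}(H)=k<\infty$, then $H$ is admissible and $\alpha+\beta\le(k-1)\min\{p+q,\,r\}$.*

*(b) If $H$ is admissible and $s\ge1$, then*
$$\operatorname{depth}(H)\le2\left\lceil\frac{\min\{\alpha,\beta\}}{s}\right\rceil+3.$$

Since $\min\{p+q,r\}\le2s$, the bounds agree up to a factor of two and an additive constant. None of $A,B,C$ is assumed to be invertible.

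The idea behind (b) is as follows. If the min-player moves last along a direction $u$ with $u^\top Au>0$, the max-player faces the curvature $B-C^\top uu^\top C/(u^\top Au)$. If $u^\top Au$ is tiny and $C^\top u$ is not, this has a strongly concave direction. The max-player can then return a convex direction in the same way. A single direction of the right sign can thus be passed back and forth until every variable is fixed. The proof passes $s$ directions at a time.

We call a stationary point an *anti-saddle* if $A\preceq0\preceq B$. Stationary points of bilinear games are examples.

**Corollary 3.2 (second-order characterization).** *A stationary point is a strict local multi-round minimax point iff one of the following holds:*

1. *$A\succ0\succ B$;*
2. *$H$ is admissible, $C\ne0$, and the point is not an anti-saddle.*

*An anti-saddle with admissible Hessian can occur only if $n=m$.*

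Hence, when $n\ne m$ and $C\neq0$, the search over all orders of play reduces to counting the signs of the eigenvalues of $H$.

## 4 Existence

**Definition 4.1 (confined and generic games).** A game is *confined* if there is $R>0$ such that, on $\{\|x\|\le R,\ \|y\|\le R\}$,
$$\langle x,\partial_xf\rangle>0\ \text{ when }\|x\|=R,\qquad\langle y,\partial_yf\rangle<0\ \text{ when }\|y\|=R.$$
It is *generic* if $H$ is invertible and $C\ne0$ at every stationary point.

For example, a Lipschitz payoff becomes confined after adding weight decay $\delta(\|x\|^2-\|y\|^2)$ with any $\delta>0$. For every $f$, the game $f+a^\top x+b^\top y+x^\top\Gamma y$ is generic for almost all $(a,b,\Gamma)$; see Appendix C.

**Theorem 4.2 (existence).** *Every generic confined game has a stationary point $z^*$ with admissible Hessian. If $n\ne m$, it is a strict local multi-round minimax point. For all $n$ and $m$, the point $(0,z^*)$ is a strict local multi-round minimax point of $\frac12x_0^2+f(x,y)$, where $x_0$ is an extra scalar of the min-player.*

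**Theorem 4.3 (minimality).** *For every admissible $H$ there is a confined $C^\infty$ game that equals $\frac12z^\top Hz$ near the origin and has no other stationary point.*

*Consequently, suppose a solution concept selects only stationary points, depends only on the payoff near the point, and is non-empty for every generic confined game. Then it selects the origin of every quadratic game with $H$ admissible and $C\neq0$.*

Applied to Example 2.6, this gives a generic confined game with no local minimax or maximin point. Depth is unbounded (Theorem 5.4), so no fixed number of rounds guarantees existence in all dimensions.

## 5 Stability of gradient algorithms

### 5.1 Stable sets

A *preconditioner* is a matrix $D=\operatorname{diag}(P,Q)$ with symmetric $P\succ0$ and $Q\succ0$. Equivalently, each player uses coordinate-wise step sizes in an orthonormal basis of its choice. Two-time-scale methods have $P$ and $Q$ proportional to the identity. The update field
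$$v(z)=(-P\,\partial_xf(z),\ Q\,\partial_yf(z))$$
has Jacobian $-DJH$ at $z^*$. If $D$ depends smoothly on $z$, the same formula holds with $D(z^*)$.

As in Zhang et al. (2022), an algorithm is *exponentially stable* at $z^*$ if the Jacobian of its update has spectral radius less than one. For each method below, the eigenvalues of that Jacobian are the roots $w$ of $\chi(w,\lambda)$, where $\lambda$ ranges over $\mathrm{Sp}(-DJH)$. The parameters satisfy $|\theta|<1$ and $\eta>0$, and $z_t'=z_t+\theta(z_t-z_{t-1})$.

| Method | $z_{t+1}$ | $\chi(w,\lambda)$ |
|---|---|---|
| GDA | $z_t+v(z_t)$ | $w-1-\lambda$ |
| Heavy ball | $z_t'+v(z_t)$ | $(w-1)(w-\theta)-\lambda w$ |
| Nesterov | $z_t'+v(z_t')$ | $w^2-(1+\lambda)((1+\theta)w-\theta)$ |
| Extra-gradient | $z_t+\eta\,v(z_t+v(z_t))$ | $w-1-\eta(\lambda+\lambda^2)$ |
| OGD | $z_t+(1+\eta)v(z_t)-v(z_{t-1})$ | $(w-1)(w-\lambda)-\eta\lambda w$ |

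**Definition 5.1 (gradient algorithm).** By a *gradient algorithm* we mean a method that is exponentially stable iff $\mathrm{Sp}(-DJH)\subset\Omega$, for a fixed *stable set* $\Omega\subset\mathbb C$ such that
$$\Omega\cap[0,\infty)=\emptyset\quad\text{and}\quad(-\delta,0)\subset\Omega\ \text{ for some }\delta>0.$$

These conditions say that, when minimizing a scalar quadratic, the method is never stable at a maximum and is stable at a strict minimum for small steps.

All five methods qualify. For $\lambda\ge0$ we have $\chi(1,\lambda)\le0$, so the monic polynomial $\chi(\cdot,\lambda)$ has a root $w\ge1$. At $\lambda=0$, the root $w=1$ is simple and any other root is inside the unit disk. Since $\partial_w\chi(1,0)>0>\partial_\lambda\chi(1,0)$, this root moves inside the disk for small $\lambda<0$.

The stable sets of the first three methods lie in the open left half-plane. This is immediate for GDA. For the momentum methods, see Zhang et al. (2022, Theorem D.3 and Corollary D.6).

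### 5.2 Stable points and multi-round minimax points

**Theorem 5.2 (main theorem).** *Fix a gradient algorithm. Assume that its stable set lies in the open left half-plane, as for GDA with or without momentum, or that $n\ne m$. For a stationary point $z^*$, the following are equivalent:*

1. *the algorithm is exponentially stable at $z^*$ for some preconditioner;*
2. *$z^*$ is a strict local multi-round minimax point.*

With Theorem 4.2, every generic confined game with $n\neq m$ has a point at which preconditioned GDA is stable.

**Remark 5.3 (preconditioning changes the solution set).** The order of play and the preconditioner depend on the point, and the resulting class is large. By Corollary 3.2 it contains the origin of
$$(x_1^2+x_1y_1-y_1^2)+(-x_2^2+y_2^2).$$
Thus preconditioned GDA can converge to a point where, in the second summand, both players make their worst choice. Any concept that covers the stable points of preconditioned GDA must include such points.

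### 5.3 The condition number bounds the number of rounds

An order of play has at most $n+m$ rounds, which says little in high dimension. The dynamics give a bound that is independent of the dimension. For a preconditioner $D$, put
$$M=D^{1/2}JHD^{1/2},\qquad L=\|M\|,\qquad\rho=\min_{\lambda\in\mathrm{Sp}(M)}\operatorname{Re}\lambda,\qquad\kappa=L/\rho.$$
Here $L$ is the local smoothness constant, and $\rho$ is the local convergence rate of $\dot z=v(z)$. If GDA is exponentially stable, then $\rho>0$.

**Theorem 5.4 (dimension-free bound on the number of rounds).** *If $\rho>0$, then*
$$\operatorname{depth}(H)\le\tfrac8\pi\kappa+5\le3\kappa+5.$$
*Conversely, for every $N\ge2$ there is a quadratic game with $\operatorname{depth}(H)=N$ for which $D=I$ gives $\rho>0$ and $\kappa<3N$.*

Depth is therefore also an obstruction to fast convergence: no preconditioner achieves a condition number below $(\operatorname{depth}(H)-5)/3$. The theorem also applies to degenerate limits.

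**Corollary 5.5 (limits from random initialization).** *Suppose $\|D^{1/2}\nabla^2f(z)D^{1/2}\|<1$ for all $z$. For almost every initial point, if GDA converges to $z^*=(x^*,y^*)$, then for every $\delta>0$ this limit is a strict local multi-round minimax point of*
$$f(x,y)+\tfrac\delta2\|P^{-1/2}(x-x^*)\|^2-\tfrac\delta2\|Q^{-1/2}(y-y^*)\|^2$$
*with at most $3/\delta+8$ rounds.*

### 5.4 Optimistic gradient descent and local robust points

When $n=m$, an algorithm whose stable set extends beyond the open left half-plane may also be stable at anti-saddles. OGD attains everything that is possible.

**Theorem 5.6 (universality of OGD).** *For a stationary point $z^*$, the following are equivalent:*

1. *some gradient algorithm is exponentially stable at $z^*$ for some preconditioner;*
2. *OGD is exponentially stable at $z^*$ for some preconditioner and some $\eta>0$;*
3. *$H$ is admissible, and either $C\ne0$ or $A\succ0\succ B$;*
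4. *$(0,z^*)$ is a strict local multi-round minimax point of $\frac12x_0^2+f(x,y)$.*

In this sense, optimism is worth exactly one dummy coordinate.

At an LRP, each player locally optimizes its worst-case payoff over arbitrarily small neighborhoods of the opponent's strategy, with radius zero allowed. The notion depends on the shape of the neighborhoods. For quadratic games, Zhang et al. (2022, Theorem F.14) use boxes aligned with the eigenvectors of $A$ and $B$, and prove that the origin is an LRP iff
$$\begin{aligned}A-CB_-^\dagger C^\top&\succeq0\ \text{ on }\{x:C^\top x\in\operatorname{range}B_-\},\\ B-C^\top A_+^\dagger C&\preceq0\ \text{ on }\{y:Cy\in\operatorname{range}A_+\}.\end{aligned}\tag{5.1}$$
Here $A_+$ keeps only the positive eigenvalues of $A$, $B_-$ keeps only the negative eigenvalues of $B$, and $\dagger$ is the pseudo-inverse.

**Corollary 5.7 (stability at local robust points).**

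*(a) If $H$ is invertible and satisfies (5.1), then OGD is exponentially stable at the origin for some preconditioner and some $\eta>0$.*

*(b) The stable point of GDA in Example 2.6 is not an LRP for any choice of neighborhoods.*

Part (a) is false when each player has a single step size (Zhang et al., 2022, Proposition F.16).

## 6 Conclusion

Local minimax points are the two-round level of a hierarchy. The strict points of the whole hierarchy are exactly the points that preconditioned GDA can stabilize, and the condition number bounds the level. This has two implications. First, the stable points usually called spurious solve the game under a different order of moves. Second, guaranteed existence has a definite cost, since a local concept that always has a solution must accept all of these points in coupled quadratic games.

Our stability results are local. They do not exclude limit cycles (Hsieh et al., 2021), and our preconditioners are built from the Hessian at the target. It remains open how to choose them adaptively, and how to extend the theory to points on the boundary of a constraint set.

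## Appendix A. Proofs in Section 2

In Appendices A and B, the spaces $X$ and $Y$ may have dimension zero. We write $W^\perp$ for the $H$-orthogonal complement of $W$.

If $W=X'\oplus Y'$ is admissible, then $V=W\oplus W^\perp$. The Schur complement $H/W$ is the form induced on $V/W\cong W^\perp$, and $V/W=X/X'\oplus Y/Y'$ is again divided between the players. Inertia is additive over orthogonal sums. Hence, for $W'=X''\oplus Y''\supseteq W$,
$$W'\text{ is admissible for }H\iff W'/W\text{ is admissible for }H/W.\tag{A.1}$$

The depth is the least length of a chain $0=W^0\subset\dots\subset W^k=V$ of admissible subspaces in which each step enlarges only one player's part. Indeed, consecutive steps of the same player can be merged, and $W^1$ corresponds to the last round. Concatenating chains gives, for admissible $W$,
$$\operatorname{depth}(H)\le\operatorname{depth}(H|_W)+\operatorname{depth}(H/W).\tag{A.2}$$
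Exchanging the players and replacing $H$ by $-H$ preserves admissibility and depth.

**Proof of Proposition 2.4.** (a) Suppose the derivative of $f$ at $z^*$ does not vanish on $E_j$, and say $E_j\subseteq X$. Then there are $d\in E_j$ and $c>0$ with $f(z+td)\le f(z)-ct$ for all $z$ near $z^*$ and all small $t>0$. This inequality survives optimizing over $u_k,\dots,u_{j+1}$ in small balls. So $u_j=0$ is not a local minimizer of the resulting envelope, contradicting Definition 2.2.

(b) We use induction on $k$, for any $C^2$ function $g$ that is stationary at the origin. Since $H|_{E_k}$ is non-degenerate, the first condition of Definition 2.2 holds iff $H|_{E_k}$ is definite with its owner's sign. This means that $E_k$ is admissible.

Assume this holds and $k>1$, and write $u=(u_1,\dots,u_{k-1})$. The implicit function theorem gives a $C^1$ solution $u_k=\phi(u)$ of $\partial_{u_k}g=0$ with $\phi(0)=0$. For each small $\epsilon$ and all $u$ close enough to $0$, the function $g(u,\cdot)$ is strictly convex (or concave) on the $\epsilon$-ball, and that ball contains $\phi(u)$. Hence $g_\epsilon(u)=g(u,\phi(u))$ near $0$.

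The gradient of this function is $\partial_ug(u,\phi(u))$. It is $C^1$, vanishes at $0$, and has derivative $H/E_k$ there. Definition 2.2 depends only on values near the origin, so the induction hypothesis and (A.1) finish the proof. ∎

## Appendix B. Proofs in Section 3

We use two facts. First, if $H$ is non-degenerate and $H\succeq0$ on a subspace, that subspace has dimension at most $\nu_+(H)$. This is because it meets every negative definite subspace trivially. The same holds with the signs reversed.

Second, suppose $A\succ0$ on $U\subseteq X$, and let $(u_i)$ be an $A$-orthogonal basis of $U$. Identify $X/U$ with $X_U=\{x:x^\top Au=0\text{ for all }u\in U\}$. The blocks of $H/U$ are then
$$A|_{X_U},\qquad C^\top|_{X_U},\qquad B_U=B-\sum_i\frac{C^\top u_iu_i^\top C}{u_i^\top Au_i}.\tag{B.1}$$

**Proof of Theorem 3.1(a).** The space $V$ ends the chain, so $H$ is admissible. Take quotients along the chain, one step at a time. Consider a step of the min-player of dimension $e$. By (B.1), $p$ decreases by $e$, $\alpha$ is unchanged, and $r$ does not increase. Also, $B-B_U$ is positive semi-definite of rank at most $\min\{e,r\}$. So $q$ increases, and $\beta$ decreases, by some $j$ with $0\le j\le\min\{e,r\}$. Steps of the max-player are symmetric.

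Thus $p+q$ and $r$ never increase, and each step lowers $\alpha+\beta$ by at most the initial value of $\min\{p+q,r\}$. After $k-1$ steps only one player remains, and the form is definite with that player's sign. At that stage $\alpha+\beta=0$. ∎

The next lemma gives the min-player both the last and the first round.

**Lemma B.1 (removing two rounds).** *Let $H$ be admissible, and let $t$ be an integer with $0\le t\le\min\{p,\alpha,r\}$. There is an admissible form $\tilde H$ with $\operatorname{depth}(H)\le\operatorname{depth}(\tilde H)+2$ and*
$$\tilde p=0,\qquad\tilde q\ge\max\{q,t\},\qquad\tilde\alpha=\tilde\beta=m-\tilde q\le\min\{\alpha,\beta\},\qquad\tilde r=\min\{r,\tilde\alpha\}.$$

*Proof.* **Step 1: the last round.** We find a $p$-dimensional subspace $U\subseteq X$ on which $A\succ0$ and for which $\nu_-(B_U)\ge\max\{q,t\}$.

Take an $A$-orthogonal basis of $X$ with $e^\top Ae\in\{1,-1,0\}$, and call its vectors positive, negative or null accordingly. Since $H$ is invertible, $C^\top$ is injective on $\ker A$, which is the span of the null vectors. Since $t\le r$, we can select $t$ basis vectors $e_1,\dots,e_t$ whose images under $C^\top$ are independent. We select null vectors first, so that a non-null vector is selected only if all null vectors are.

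Give each selected $e_i$ its own unselected partner $e_i'$, which is non-positive if $e_i$ is positive, and positive otherwise. To see that this is possible, suppose $t_+$ positive and $t_-$ non-positive vectors were selected. Then $t\le\min\{p,\alpha\}$ gives $\alpha-t_-\ge t_+$ and $p-t_+\ge t_-$. By the selection rule, the partner of a positive vector is negative.

Put $v_i=e_i$ if $e_i$ is null, and $v_i=e_i+\sigma_ie_i'$ with $\sigma_i=\pm1$ otherwise. Then $v_i^\top Av_i=0$. The average of $C^\top v_1\wedge\dots\wedge C^\top v_t$ over all signs is $C^\top e_1\wedge\dots\wedge C^\top e_t\ne0$. So we can fix signs for which the vectors $C^\top v_i$ are independent.

The planes $\operatorname{span}(e_i,e_i')$ are mutually $A$-orthogonal. In the $i$-th plane, $v_i$ is a limit of vectors $u_i$ with $u_i^\top Au_i>0$. As $u_i\to v_i$, these numbers tend to zero. Hence, for $u_i$ close enough to $v_i$, the form
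$$B-\sum_{i=1}^t\frac{C^\top u_iu_i^\top C}{u_i^\top Au_i}$$
is negative definite on $\operatorname{span}(C^\top v_1,\dots,C^\top v_t)$. Extend $u_1,\dots,u_t$ to an $A$-orthogonal basis of a $p$-dimensional positive definite subspace $U$. The extra terms only decrease the form, so $\nu_-(B_U)\ge t$. Also $B_U\preceq B$, so $\nu_-(B_U)\ge q$.

**Step 2: preserving the rank.** Choose a complement $X^0$ of $\ker A$ that contains $U$. Then $X_U=\ker A\oplus(X_U\cap X^0)$. Since $A$ is non-degenerate on $X^0$, taking $A$-orthogonal complements in $X^0$ is a homeomorphism between Grassmannians. So small perturbations of $U$ realize all small perturbations of $X_U\cap X^0$.

Because $C^\top$ has rank $r$ and is injective on $\ker A$, a generic choice of $X_U\cap X^0$ gives $\operatorname{rank}C^\top|_{X_U}=\min\{r,\alpha\}$. The conclusions of Step 1 are open conditions on $U$, so we may assume this rank condition too.

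The form $H_1=H/U$ on $X_U\oplus Y$ is admissible, with $\nu_+(H_1)=\dim X_U=\alpha$. Moreover, $A\preceq0$ on $X_U$, since $\dim U=p$.

**Step 3: the first round.** Complements now refer to $H_1$. Write $Y=Y_-\oplus Y_+$ as a $B_U$-orthogonal sum, with $B_U\prec0$ on $Y_-$ and $B_U\succeq0$ on $Y_+$. Let $d=\dim Y_+$. Then $d\le\beta$ by Step 1, and $d\le\alpha$ by the first fact above.

The space $Y_-^\perp$ contains a positive definite subspace of dimension $\alpha$. Intersecting it with $Y_+^\perp$ shows that $Y^\perp$ contains a positive definite subspace $Z$ of dimension $\alpha-d$. Since $Z^\perp\supseteq Y$, we have $Z^\perp=\tilde X\oplus Y$ with $\tilde X\subseteq X_U$ and $\dim\tilde X=d$. On this space $H_1$ has $d$ positive and $m$ negative eigenvalues, so the space is admissible.

Admissibility is an open condition on $\tilde X$. After a generic perturbation of $\tilde X$ inside $X_U$, we may assume
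$$\operatorname{rank}C^\top|_{\tilde X}=\min\{r,\alpha,d\}=\min\{r,d\}.$$
Let $\tilde H$ be the restriction of $H_1$ to $\tilde X\oplus Y$. It has the stated invariants, with $\tilde\alpha=\tilde\beta=d$. The forms $H|_U$ and $H_1/(\tilde X\oplus Y)$ are admissible and involve only the min-player, so each has depth at most one. Two applications of (A.2) finish the proof. ∎

**Proof of Theorem 3.1(b).** Keep $s$ fixed. Call an admissible form *reduced of size $d$* if $\alpha=\beta=d$, $r\ge\min\{s,d\}$, and one of $p,q$ is zero while the other is at least $s$. We claim that such a form has depth at most $2\lceil d/s\rceil+1$.

We use induction on $d$. By symmetry assume $q=0$, so that $m=d$ and $p\ge s$. If $d=0$, the form is positive definite and has depth one. Otherwise, apply Lemma B.1 with $t=\min\{s,d\}$, which gives $\tilde\alpha\le d-t$.

- If $d\le s$, then $\tilde p=\tilde\alpha=0$. Only the max-player remains, so $\tilde H$ has depth one and the original form has depth at most three.
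- If $d>s$, then $\tilde H$ is reduced of size at most $d-s$, and the induction hypothesis applies.

This proves the claim.

For the given $H$, assume by symmetry that $q\ge p$, so that $q\ge s$. Lemma B.1 with $t=0$ produces a reduced form of size at most $\min\{\alpha,\beta\}$, at the cost of two more rounds. ∎

**Proof of Corollary 3.2.** We have $s\ge1$ iff $C\ne0$ and the point is not an anti-saddle. In that case, Theorem 3.1 shows that the depth is finite iff $H$ is admissible. If $s=0$ and the depth is finite, part (a) forces $\alpha=\beta=0$, that is, $A\succ0\succ B$. Conversely, this condition gives $A-CB^{-1}C^\top\succ0$, so the depth is two.

At an admissible anti-saddle, $H\preceq0$ on $X$ and $H\succeq0$ on $Y$. The first fact above gives $n\le m$ and $m\le n$. ∎

## Appendix C. Proofs in Section 4

**Genericity.** The sets $\{z:\partial^2_{xy}f(z)=-\Gamma\}$ are disjoint for different $\Gamma$, so all but countably many have measure zero. Fix such a $\Gamma$, and let $\Phi=\nabla(f+x^\top\Gamma y)$, a $C^1$ map from $V$ to $V$. The image of the above set under $\Phi$ has measure zero. By Sard's theorem, so does the set of critical values of $\Phi$. If $-(a,b)$ avoids both sets, the perturbed game is generic.

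**Proof of Theorem 4.2.** We use the Morse inequalities for isolating blocks (Conley and Zehnder, 1984). They state the following. Let $\mathcal N$ be a compact isolating block of $\dot z=-\nabla f(z)$ with exit set $\mathcal N^-$, and suppose all critical points in $\mathcal N$ are non-degenerate. Then at least $\dim H_j(\mathcal N,\mathcal N^-;\mathbb Q)$ of these critical points have exactly $j$ negative Hessian eigenvalues.

Take $\mathcal N=\{\|x\|\le R,\ \|y\|\le R\}$. By confinement, the flow strictly decreases $\|x\|$ where $\|x\|=R$, and strictly increases $\|y\|$ where $\|y\|=R$. So $\mathcal N$ is an isolating block with exit set $\{\|x\|\le R,\ \|y\|=R\}$. This pair is homotopy equivalent to an $m$-dimensional ball and its boundary, so its $m$-th homology has dimension one. Hence some stationary point has an admissible Hessian.

By genericity, $C\ne0$ at that point, so Corollary 3.2 applies when $n\ne m$. Adding $\frac12x_0^2$ preserves admissibility and $C\ne0$, and rules out an anti-saddle. This proves the last claim. ∎

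**Proof of Theorem 4.3.** Every admissible matrix has the form $T^\top JT$ with $\det T>0$, so the admissible matrices form a connected open set. Choose a smooth path $H(\tau)$ in this set with $H(\tau)=H$ for $\tau\le-1$ and $H(\tau)=J$ for $\tau\ge0$. Put $f(0)=0$ and
$$f(z)=\tfrac12z^\top H(\epsilon\log\|z\|)\,z.$$
This function equals $\frac12z^\top Hz$ near $0$ and $\frac12(\|x\|^2-\|y\|^2)$ for $\|z\|\ge1$. Hence it is smooth and confined. With $\tau=\epsilon\log\|z\|$,
$$\nabla f(z)=H(\tau)z+\frac\epsilon2\,\frac{z^\top H'(\tau)z}{\|z\|^2}\,z.$$
The norms $\|H(\tau)^{-1}\|$ and $\|H'(\tau)\|$ are bounded. So for small $\epsilon>0$, the gradient vanishes only at the origin. If $C\ne0$, the game is generic, and a concept with the stated properties must select the origin. ∎

## Appendix D. Proofs in Section 5

Let $T=\operatorname{diag}(T_X,T_Y)$ be invertible, and put $H'=T^\top HT$ and $D=TD'T^\top$. Then $DJH$ is similar to $D'JH'$, and $H$ and $H'$ have the same depth. We may therefore choose the bases of $X$ and $Y$ freely.

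### D.1 The main theorem

**Lemma D.1 (necessary condition).** *If a gradient algorithm is exponentially stable at $z^*$, then $H$ is admissible, and either $C\ne0$ or $A\succ0\succ B$.*

*Proof.* For every $t\ge0$, the matrix $DJH+tI=DJ(H+tJD^{-1})$ is invertible. So the symmetric matrices $H+tJD^{-1}$, $t\geq 0$, all have the same inertia. For large $t$ this is the inertia of $JD^{-1}$, which proves admissibility.

If $C=0$, then $DJH=\operatorname{diag}(PA,-QB)$ has real spectrum, and this spectrum must be positive. Hence $A\succ0\succ B$. ∎

**Lemma D.2 (sufficient condition).** *If $\operatorname{depth}(H)<\infty$, then every gradient algorithm is exponentially stable at $z^*$ for some preconditioner.*

*Proof.* In an admissible chain, each successive quotient is definite with its owner's sign. By (A.1), we can refine the chain so that each step adds one dimension. Choose a basis adapted to it, with each vector in $X$ or $Y$. In this basis $J$ is diagonal, and each leading principal submatrix of $H$ has the same inertia as the corresponding submatrix of $J$. Hence all leading principal minors of $JH$ are positive.

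By the Fisher–Fuller theorem, some positive diagonal $D$ makes all eigenvalues of $DJH$ simple and positive. We recall the induction. If $D'$ works for the leading submatrix of size one less, take $D=\operatorname{diag}(D',\epsilon)$. At $\epsilon=0$ the eigenvalues are those already constructed, together with $0$. They are simple and real, so they remain so for small $\epsilon>0$. The smallest is then positive, because the determinant is positive.

Finally, scale $D$ so that $\mathrm{Sp}(-DJH)\subset(-\delta,0)$. ∎

**Proof of Theorem 5.2.** Lemma D.2 gives (2)⇒(1). For the converse, Lemma D.1 and Corollary 3.2 show that it suffices to exclude anti-saddles. If $n\ne m$, Corollary 3.2 does so. Otherwise the stable set lies in the open left half-plane, and therefore
$$0<\operatorname{tr}(DJH)=\operatorname{tr}(PA)-\operatorname{tr}(QB).$$
This is impossible when $A\preceq0\preceq B$. ∎

### D.2 The dimension-free bound

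The next lemma is the form of Krein's inequality that we need. We include a proof.

**Lemma D.3 (weak-type inequality).** *Let $M=S+iG$ with $S$ and $G$ Hermitian, and suppose every eigenvalue of $M$ has real part at least $\rho>0$. Then $S$ has at most $4\|G\|_*/(\pi\rho)$ non-positive eigenvalues.*

*Proof.* Write $\nu_{\le0}$ for the number of non-positive eigenvalues. We first show that, for Hermitian $R$ and $\Pi\succ0$,
$$\frac\pi2\,\nu_{\le0}(R)\le\sum_{\lambda\in\mathrm{Sp}(R+i\Pi)}\arg\lambda,\tag{D.1}$$
where eigenvalues are counted with multiplicity and arguments lie in $(0,\pi)$.

For $\tau\in[0,1]$, the eigenvalues of $\tau R+i\Pi$ lie in the open upper half-plane, so the sum of their arguments is continuous in $\tau$. Let $\mu_j$ be the eigenvalues of $\Pi^{-1/2}R\,\Pi^{-1/2}$. Since
$$\det(\tau R+i\Pi)=\det\Pi\,\prod_j(\tau\mu_j+i),$$
that sum agrees with $\sum_j\arg(\tau\mu_j+i)$ modulo $2\pi$. The two sums are equal at $\tau=0$, hence also at $\tau=1$. Each $\mu_j\le0$ contributes at least $\pi/2$, which proves (D.1).

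Now choose a unitary basis in which $M$ is upper triangular, with diagonal entries $\lambda_j$. For Hermitian $\Pi$, define the Hermitian matrix
$$\mathcal T(\Pi)_{jl}=i\operatorname{sgn}(l-j)\,\Pi_{jl}.$$
Then $\mathcal T(\Pi)+i\Pi$ is upper triangular, and $-\mathcal T(\Pi)+i\Pi$ is lower triangular. The matrix $S-\mathcal T(G)=M-(\mathcal T(G)+iG)$ is both Hermitian and upper triangular, so it equals $\operatorname{diag}(\operatorname{Re}\lambda_j)$.

Write $G=G_+-G_-$ with $G_\pm\succeq0$ and $\operatorname{tr}G_++\operatorname{tr}G_-=\|G\|_*$. Then
$$S\succeq R_++R_-,\qquad\text{where }R_\pm=\tfrac\rho2I\pm\mathcal T(G_\pm).$$
Intersecting the positive eigenspaces of $R_+$ and $R_-$ gives $\nu_{\le0}(S)\le\nu_{\le0}(R_+)+\nu_{\le0}(R_-)$.

With $\Pi=G_\pm+\epsilon I$, the matrix $R_\pm+i\Pi$ is triangular with diagonal entries $\rho/2+i\Pi_{jj}$. By (D.1),
$$\frac\pi2\,\nu_{\le0}(R_\pm)\le\sum_j\arctan\frac{2\Pi_{jj}}\rho\le\frac{2\operatorname{tr}\Pi}\rho.$$
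Let $\epsilon\to0$ and add the two bounds. ∎

**Proof of Theorem 5.4.** After a change of basis, we may assume $D=I$ and $M=JH$. Since $\rho>0$, GDA is stable for a small step size, so the depth is finite by Theorem 5.2. If $s=0$, then $A\succ0\succ B$ and the depth is two. Assume $s\ge1$, and put $d=\min\{\alpha,\beta\}$.

The blocks $A,B,C$ have norm at most $L$. Taking traces gives
$$2d\rho\le(n+m)\rho\le\operatorname{tr}M=\operatorname{tr}A-\operatorname{tr}B\le L(p+q).$$
Hence $d\le\kappa\max\{p,q\}$.

The Hermitian part of $M$ is $S=\operatorname{diag}(A,-B)$, which has $\alpha+\beta$ non-positive eigenvalues. The remaining part satisfies $\|G\|_*=2\|C\|_*\le2rL$. Lemma D.3 gives
$$2d\le\alpha+\beta\le8r\kappa/\pi.$$
Together, the two estimates give $d/s\le4\kappa/\pi$. By Theorem 3.1(b),
$$\operatorname{depth}(H)\le2\lceil4\kappa/\pi\rceil+3\le8\kappa/\pi+5.$$

For the converse, let $M$ be the $N\times N$ lower triangular matrix with entries $1/2$ on the diagonal and $2$ below it. Let $J$ be the matrix that reverses the order of the coordinates. It is a symmetric involution, and $JMJ=M^\top$, so $H=JM$ is symmetric. Take $X$ and $Y$ to be the eigenspaces of $J$ for $+1$ and $-1$, with orthonormal bases. Then $JH=M$, so $\rho=1/2$. The Frobenius norm gives $L<\sqrt2N$, so $\kappa<3N$.

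The symmetric part of $M$ is $\mathbf1\mathbf1^\top-\frac12I$. It has one positive and $N-1$ negative eigenvalues, so $p+q=1$ and $\alpha+\beta=N-1$. The depth is finite by Theorem 5.2, hence at most $N$. By Theorem 3.1(a), it is at least $N$. ∎

**Proof of Corollary 5.5.** Normalize $D=I$. The GDA map is $C^1$, and its Jacobian $I-J\nabla^2f$ is invertible everywhere. For such a map, the initial points whose iterates converge to a fixed point with Jacobian spectral radius greater than one form a null set (Lee et al., 2019, Theorem 2).

Outside this set, any limit is stationary and satisfies $|1-\lambda|\le1$, hence $\operatorname{Re}\lambda\ge0$, for all $\lambda\in\mathrm{Sp}(JH)$. The regularization replaces $JH$ by $JH+\delta I$, which has $\rho\ge\delta$ and $L\le1+\delta$. Apply Theorem 5.4. ∎

### D.3 Optimistic gradient descent

**Lemma D.4 (sharing a rotation).** *Let $\zeta=e^{i\varphi}$ with $0<\varphi<\pi$, and let $\ell\ge1$. There is a real $\ell\times\ell$ matrix $P_0\succ0$ such that the only eigenvalue of $P_0\operatorname{diag}(\zeta,1,\dots,1)$ is $\omega=e^{i\varphi/\ell}$.*

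*Proof.* Write $(\lambda-\omega)^\ell=F(\lambda)-\zeta G(\lambda)$ with real polynomials $F$ and $G$. Then $F$ is monic of degree $\ell$, and $G$ has degree $\ell-1$ with positive leading coefficient. Also $F(0)=0\ne G(0)$.

As $\lambda$ runs over $[0,\infty)$, the function $\psi(\lambda)=\ell\arg(\lambda-\omega)$ increases from $\varphi-\ell\pi$ to $0$, with positive derivative. Moreover,
$$F/G=\cos\varphi-\sin\varphi\cot\psi.$$
So $F/G$ has $\ell-1$ simple poles $t_j>0$, each with negative residue, and these are all the zeros of $G$. Its partial fraction expansion is
$$\frac{F(\lambda)}{G(\lambda)}=\gamma\lambda+\sum_{j=1}^{\ell-1}\gamma_j\left(\frac1{t_j-\lambda}-\frac1{t_j}\right),\qquad\gamma,\gamma_j>0.$$
Put $w_j=(\gamma_j/t_j^3)^{1/2}$ and
$$P_0^{-1}=\begin{bmatrix}\gamma+\sum_jw_j^2t_j&w^\top\\w&\operatorname{diag}(1/t_j)\end{bmatrix}.$$
This matrix is positive definite, because its lower block is positive definite and has Schur complement $\gamma$. A second Schur complement gives
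$$\det\left(\lambda P_0^{-1}-\operatorname{diag}(\zeta,1,\dots,1)\right)=\left(\frac{F(\lambda)}{G(\lambda)}-\zeta\right)\prod_j\left(\frac\lambda{t_j}-1\right).$$
The right-hand side is a non-zero constant times $(\lambda-\omega)^\ell$. ∎

**Lemma D.5 (spectrum at an anti-saddle).** *Let $H$ be admissible with $A\preceq0\preceq B$ and $C\ne0$. For some preconditioner $D$, all eigenvalues of $-DJH$ are non-real and have modulus one.*

*Proof.* By Corollary 3.2, $n=m$. We first show that any invertible $H$ with $n=m$ and $A\preceq0\preceq B$ has bases in which $A,B,C$ are all diagonal.

If $A$ and $B$ are definite, normalize them to $-I$ and $I$, and use the singular value decomposition of $C$. Otherwise, choose vectors $x,y$ as follows.

- If some $x\in\ker A$ and $y\in\ker B$ satisfy $x^\top Cy\ne0$, take these.
- If not, assume by symmetry that there is $0\ne x\in\ker A$. Then $C^\top x$ is non-zero and orthogonal to $\ker B$, so $C^\top x=By$ for some $y$. It follows that $x^\top Cy=y^\top By>0$.

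In both cases $H$ is non-degenerate on $W=\operatorname{span}(x,y)$, and $HW=\operatorname{span}(Cy)\oplus\operatorname{span}(C^\top x)$. Hence $W^\perp$ is the sum of a hyperplane of $X$ and a hyperplane of $Y$. Induction on $W^\perp$ gives the desired bases.

In these bases, $-JH$ is a direct sum of invertible blocks
$$K_j=\begin{bmatrix}a_j&-c_j\\c_j&b_j\end{bmatrix},\qquad a_j,b_j\ge0.$$
If $c_j=0$, rescaling the two basis vectors makes $K_j=I_2$. If $c_j\ne0$, scaling them by $\tau$ and $1/\tau$ keeps $c_j$ fixed and can achieve $|a_j-b_j|<2|c_j|$. The eigenvalues of $K_j$ are then non-real, and a common rescaling gives them modulus one.

Since $C\ne0$, some block, say $K_1$, is of the second kind. Let $\zeta$ and $\bar\zeta$ be its eigenvalues, with $\operatorname{Im}\zeta>0$. Group $K_1$ with all the identity blocks, giving $\ell$ blocks in total. On this group, let both players use the matrix $P_0$ of Lemma D.4. Elsewhere, let them use the identity. On the group, $-DJH$ becomes
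$$(P_0\otimes I_2)\operatorname{diag}(K_1,I_2,\dots,I_2).$$
Conjugate by $I_\ell\otimes T_1$, where $T_1$ diagonalizes $K_1$. Up to a permutation, the result is the direct sum of $P_0\operatorname{diag}(\zeta,1,\dots,1)$ and its complex conjugate. Its eigenvalues are $\omega$ and $\bar\omega$. ∎

**Proof of Theorem 5.6.** The implication (2)⇒(1) is immediate, and (1)⇒(3) is Lemma D.1. The augmented game in (4) is never an anti-saddle, so (3)⇔(4) follows from Corollary 3.2.

It remains to prove (3)⇒(2). If $z^*$ is not an anti-saddle, use Corollary 3.2 and Lemma D.2. Otherwise $C\ne0$. Take $D$ from Lemma D.5 and multiply it by a number slightly less than one. Every $\lambda\in\mathrm{Sp}(-DJH)$ then satisfies
$$\operatorname{Re}\lambda<|\lambda|^2<1.$$
At $\eta=0$, the roots of the OGD polynomial are $\lambda$ and $1$. For small $\eta>0$, the first stays in the unit disk, and the second becomes $1+\eta\lambda/(1-\lambda)+O(\eta^2)$. It also lies in the open unit disk, because
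$$\operatorname{Re}\frac\lambda{1-\lambda}=\frac{\operatorname{Re}\lambda-|\lambda|^2}{|1-\lambda|^2}<0.\qquad∎$$

**Proof of Corollary 5.7.** (a) Let $Y_-=\operatorname{range}B_-$, and let $Y_+$ be its Euclidean orthogonal complement. Consider the vectors
$$z=(x,\ y-B_-^\dagger C^\top x),\qquad C^\top x\in Y_-,\quad y\in Y_+.$$
They form a subspace of dimension at least $(n-\dim Y_+)+\dim Y_+=n$. On it, (5.1) gives
$$z^\top Hz=x^\top(A-CB_-^\dagger C^\top)x+y^\top By\ge0.$$
Since $H$ is invertible, $\nu_+(H)\ge n$. By symmetry $\nu_-(H)\ge m$, so $H$ is admissible. If $C=0$, then (5.1) and invertibility give $A\succ0\succ B$. Now apply Theorem 5.6.

(b) In Example 2.6, $f(x_1,0,y)=-x_1^2/2+y^2$. Its supremum over any fixed bounded set of values of $y$ equals $-x_1^2/2$ plus a constant. So the origin is not a local minimizer of any local upper envelope function. ∎
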